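# Entropy Minimization with Lattice Bounds and Infinitely Many Moments

Claude

*Autonomous unpublished manuscript*

Borwein, Lewis, and Limber proved a truncation formula for the minimizer of an entropy over a strip $[\alpha,\beta]$ under finitely many linear constraints. We extend it to problems that prescribe all power moments of a real variable, or all trigonometric moments with frequencies in $[-a,a]$. We assume a strictly convex integrand $\phi$, finiteness and integrability conditions on the conjugate integrand, and that the feasible functions of finite entropy do not all give the variable the same distribution. The solution is then $\alpha\vee(\phi^*)'(f)\wedge\beta$, where $f$ is an entire function of exponential type zero, respectively at most $a$. Strict feasibility is required only if finitely many arbitrary constraints are added, and in that form the result contains the original theorem. Together with one scalar condition, which cannot be omitted in general, the formula characterizes the solution. As an application we characterize the density of maximal Shannon entropy in every indeterminate Hamburger moment problem.

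## 1. INTRODUCTION

Our subject is entropy minimization between lattice bounds when the number of linear constraints is infinite. Let $(K,\mu)$ be a $\sigma$-finite measure space, let $\alpha\le\beta$ be measurable with values in $[-\infty,+\infty]$, and let $\phi:\mathbb R\to(-\infty,+\infty]$ be proper, lower semicontinuous, and strictly convex on its domain. Given a vector space $V$ of real measurable functions and a linear functional $b$ on $V$, the problem is

$$\inf\left\{\int_K\phi(x)\,d\mu:\ \alpha\le x\le\beta,\ \int_K xv\,d\mu=b(v)\ \text{ for all }v\in V\right\}.\tag{P}$$

Borwein, Lewis, and Limber [4, Theorem 4.3] treat the case in which $\mu$ is finite, $V$ is spanned by bounded functions $\psi_1,\dots,\psi_n$, and $\phi$ is essentially smooth with finite conjugate. Given a strictly feasible function of finite entropy, they show that the solution is

$$\bar x=\alpha\vee(\phi^*)'\Big(\sum_{i=1}^n\lambda_i\psi_i\Big)\wedge\beta ,$$

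where $\lambda$ solves the dual problem.

Two classical sets of data fall outside this theorem: a full sequence of power moments, and a covariance function known on an interval. For the first, one would hope for the formula

$$\bar x(t)=\alpha(t)\vee(\phi^*)'\Big(\sum_{k=0}^\infty\lambda_kt^k\Big)\wedge\beta(t).\tag{1.1}$$

This can fail when there is only one feasible function, since that function may be quite arbitrary. We show that, under Assumption A of Section 3, there is no other obstruction. If two feasible functions have finite entropy, then (1.1) holds with $(k!\,|\lambda_k|)^{1/k}\to0$. The bounds need only be measurable, and no strictly feasible function is required. The integrands covered include

- the Boltzmann–Shannon and Fermi–Dirac entropies;
- the $L^p$ and cosh entropies, when $\alpha\ge0$;
- for trigonometric moments and finite $\mu$, the Burg entropy with an integrable upper bound.

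The main result, Theorem 4.4, allows finitely many further constraints and so contains [4, Theorem 4.3]. It also gives dual attainment and a necessary and sufficient optimality condition.

For finitely many constraints the theory has been carried much further by Csiszár and Matúš [8]. For infinitely many, Csiszár [7] showed that the logarithm of the minimizer of relative entropy lies in an $L^1$ closure of $V$. Léonard [12, 13] treats general integrands under an intrinsic core qualification, and obtains multipliers in an algebraic dual space. These results, the closest to ours, do not produce a convergent series as in (1.1). Borwein and Lewis [3] study convergence of the primal solutions as moments are added. Explicit solutions are known for Burg-type entropies without lattice bounds; see Chover [6] and Gabardo [10]. The Shannon entropy of solutions of an indeterminate moment problem is studied by Novi Inverardi, Tagliani, and Stoyanov [15] and by Berg [2]. We know of no earlier description of the maximizer like that in Theorem 5.1.

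## 2. PRELIMINARY DEFINITIONS

Fix real measurable functions $\tau,\psi_1,\dots,\psi_n$ on $K$, where $n\ge0$, and write $A^*\lambda=\sum\lambda_i\psi_i$. Let $U$ be one of the following spaces:

- $\{0\}$;
- the real polynomials, in which case we put $a=0$;
- the real span of $\cos\omega s$ and $\sin\omega s$ for $0\le\omega\le a$, where $a>0$.

Our constraint space is

$$V=\{u(\tau)+A^*\lambda:\ u\in U,\ \lambda\in\mathbb R^n\}.$$

Let $S$ be the set of real measurable $x$ such that $\alpha\le x\le\beta$ a.e., $\phi(x)\in L^1$, and, for every $v\in V$, $xv\in L^1$ and $\int xv\,d\mu=b(v)$. Problem (P) is to minimize $F(x)=\int\phi(x)\,d\mu$ over $S$.

The *Cauchy transform* of $h\in L^1(\mu)$ is

$$\mathcal C[h](z)=\int_K\frac{h}{\tau-z}\,d\mu,\qquad z=\xi+i\eta,\quad\eta\ne0.$$

Dominated convergence gives

$$\int_Kh\,d\mu=\lim_{\eta\to+\infty}-i\eta\,\mathcal C[h](i\eta).\tag{2.1}$$

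A holomorphic function on the upper half-plane has *bounded type* if it is a quotient of bounded holomorphic functions. For real $h$ this holds for $\mathcal C[h]$, which is a difference of two functions with nonnegative imaginary part. By Stieltjes inversion, $\mathcal C[h]$ then vanishes identically only if the image of $h\mu$ under $\tau$ is zero.

An entire function $f$ is *real* if it is real on $\mathbb R$. It has *type at most* $a$ if $\log|f(z)|\le a|z|+o(|z|)$. Its *logarithmic integral* is $\int_{\mathbb R}\log^+|f(\xi)|\,(1+\xi^2)^{-1}d\xi$. We use three classical facts.

**(F1)** (Krein; see [17, Chapter 6].) A nonzero real entire function of bounded type in the upper half-plane has exponential type, equal to $\limsup_{\eta\to+\infty}\eta^{-1}\log|f(i\eta)|$.

**(F2)** [11, Chapter III] If $f$ has type at most $a$ and a finite logarithmic integral, then for $\eta>0$

$$\log|f(\xi+i\eta)|\le a\eta+\frac1\pi\int_{\mathbb R}\frac{\eta\,\log^+|f(s)|}{(s-\xi)^2+\eta^2}\,ds .$$

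**(F3)** (Phragmén–Lindelöf; see [11, Chapter III].) An entire function of type zero that is bounded on a line is constant.

Finally, $(\phi^*)'(v)$ denotes the maximizer of $u\mapsto uv-\phi(u)$. If there is none, this function is increasing or decreasing on $\operatorname{dom}\phi$, and we set $(\phi^*)'(v)=+\infty$ or $-\infty$ accordingly.

## 3. THE DUAL FUNCTIONAL

This section shows that an almost everywhere limit of a dual maximizing sequence yields the solution of (P). The special form of $V$ is not used yet. Put

$$g_t(v)=\sup\{uv-\phi(u):\ u\in\mathbb R,\ \alpha(t)\le u\le\beta(t)\},$$

and write $g(y)$ for the function $t\mapsto g_t(y(t))$. The following is in force in Sections 3 and 4.

*Assumption* A.

**(A1)** $S\ne\varnothing$, and $g_t$ is finite on $\mathbb R$ for almost every $t$.

**(A2)** For each $v\in V$ there is $w\in V$ such that $\int g(w+cv)^+\,d\mu<\infty$ for all $c\in\mathbb R$.

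Since $g_t\le\phi^*$, condition (A2) holds with $w=0$ in the setting of [4]. Other cases are checked in Section 5.

**Lemma 3.1.** *For almost every $t$, the function $g_t$ is differentiable and*

$$g_t'(v)=\alpha(t)\vee(\phi^*)'(v)\wedge\beta(t).$$

*Proof.* As $g_t$ is finite, $\partial g_t(v)$ is nonempty. It consists of the maximizers in the definition of $g_t(v)$ [16, Theorem 23.5]. On $\operatorname{dom}\phi$, the function $uv-\phi(u)$ increases strictly to the left of $(\phi^*)'(v)$ and decreases strictly to its right. So the displayed point is the only maximizer, and [16, Theorem 25.1] applies. ∎

For real measurable $y$, and $x$ in the strip, define

$$T(y)=\alpha\vee(\phi^*)'(y)\wedge\beta,\qquad \Delta(x,y)=\phi(x)+g(y)-xy .$$

Then $\Delta(x,y)\ge0$, with equality exactly where $x=T(y)$. In particular $g(y)=yT(y)-\phi(T(y))$ is measurable, and

$$\Delta(x,y)=\phi(x)-\phi(T(y))-y\,(x-T(y)).\tag{3.1}$$

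The inequality $\Delta\ge0$ and Assumption A provide integrable minorants for $g(v)$ when $v\in V$, and for $\phi(x)$ when $x$ satisfies the constraints. Thus $S$ is convex, and it omits only feasible functions with $F=+\infty$.

The *dual functional* is $\Psi(v)=b(v)-\int g(v)\,d\mu$. It satisfies

$$\Psi(v)=F(x)-\int\Delta(x,v)\,d\mu\qquad(x\in S,\ v\in V).\tag{3.2}$$

Hence $d=\sup_V\Psi\le\inf_SF$, and $d$ is finite by (A2). A sequence $(v_j)$ in $V$ is *maximizing* if the numbers $\Psi(v_j)$ are finite and tend to $d$.

**Lemma 3.2.** *Let $(v_j)$ be maximizing.*

(a) *If $h\in S-S$, then $\sup_j\int|v_jh|\,d\mu<\infty$.*

(b) *If $x\in S$, $\delta\ge0$ is measurable, both $x\pm\delta$ lie in the strip, and $\phi(x\pm\delta)\in L^1$, then $\sup_j\int|v_j|\delta\,d\mu<\infty$.*

*Proof.* By (3.2), $\int\Delta(x,v_j)\,d\mu$ is bounded for each $x\in S$. Part (a) follows from

$$v_j(x-x')=\phi(x)-\phi(x')-\Delta(x,v_j)+\Delta(x',v_j).$$

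For (b), the inequality $\Delta(x\pm\delta,v_j)\ge0$ reads $\pm\delta v_j\le\Delta(x,v_j)+\phi(x\pm\delta)-\phi(x)$. ∎

The next result is in the spirit of the generalized dual solutions of [8, Section 9].

**Theorem 3.3.** *Suppose that a maximizing sequence $(v_j)$ converges a.e. to a finite function $y$. Then $\bar x=T(y)$ is the unique solution of* (P), *and $F(\bar x)=d$. Moreover, for every $x\in S$,*

$$y(x-\bar x)\in L^1\quad\text{and}\quad\int y(x-\bar x)\,d\mu\ge0.\tag{3.3}$$

*Proof.* Take $v\in V$ with $\Psi(v)$ finite, and let $0<\theta<1$. Since $\Psi((1-\theta)v_j+\theta v)\le d$,

$$\int\big[(1-\theta)g(v_j)+\theta g(v)-g((1-\theta)v_j+\theta v)\big]\,d\mu\le d-(1-\theta)\Psi(v_j)-\theta\Psi(v).$$

The integrand is nonnegative. Apply Fatou's lemma and divide by $\theta$ to obtain

$$\int\Big[g(v)-g(y)-\frac{g(y+\theta(v-y))-g(y)}{\theta}\Big]\,d\mu\le d-\Psi(v).$$

By Lemma 3.1 this nonnegative integrand tends to $\Delta(\bar x,v)$ as $\theta\downarrow0$. Fatou's lemma now gives $\int\Delta(\bar x,v)\,d\mu\le d-\Psi(v)$. As $g(v)\in L^1$, it follows that

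$$\phi(\bar x)-\bar xv\in L^1,\qquad\int(\phi(\bar x)-\bar xv)\,d\mu\le d-b(v).\tag{3.4}$$

Now let $v\in V$ be arbitrary, choose $w$ by (A2), and apply (3.4) to $w+cv$. The cases $c=0$ and $c=1$ show that $\bar xv\in L^1$. Letting $c\to\pm\infty$ shows that $\int\bar xv\,d\mu=b(v)$. Returning to (3.4), we find $\bar x\in S$ and $F(\bar x)\le d$. So $\bar x$ is optimal with value $d$, and it is unique by strict convexity.

Finally, (3.2) and Fatou's lemma give $\int\Delta(x,y)\,d\mu\le F(x)-F(\bar x)$ for $x\in S$. By (3.1) this is (3.3). ∎

## 4. THE GENERAL FORM OF THE SOLUTION

It remains to find a limit of a maximizing sequence and to identify it. When $U\ne\{0\}$ we assume *indeterminacy*:

$$\text{there are }x,x'\in S\text{ such that }x\mu\text{ and }x'\mu\text{ have different images under }\tau.\tag{I}$$

These measures are finite because $1\in U$. If $K\subset\mathbb R$, $\mu$ is a Borel measure, and $\tau(t)=t$, then (I) says only that $S$ has more than one element.

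For $U\ne\{0\}$, let $\mathcal E$ be the vector space of real entire functions $f$ of type at most $a$ such that, for every $h\in S-S$,

$$f(\tau)h\in L^1\quad\text{and}\quad\mathcal C[f(\tau)h]=f\,\mathcal C[h].\tag{4.1}$$

For $U=\{0\}$ put $\mathcal E=\{0\}$. The next three statements are trivial in that case, which we exclude from their proofs.

**Lemma 4.1.** $U\subset\mathcal E$.

*Proof.* Let $h\in S-S$, so that $\int u(\tau)h\,d\mu=0$ for all $u\in U$. We must show that

$$\int\frac{u(\tau)-u(z)}{\tau-z}\,h\,d\mu=0 .$$

If $u$ is a polynomial, the quotient is a polynomial in $\tau$. In the trigonometric case, use Fubini's theorem and

$$\frac{e^{i\omega s}-e^{i\omega z}}{s-z}=i\int_0^\omega e^{i\theta s}e^{i(\omega-\theta)z}\,d\theta,\qquad|\omega|\le a.\qquad∎$$

The following proof adapts a classical method of weighted approximation, associated with M. Riesz, Pollard, and Mergelyan; see [11, Chapters V and VI]. It applies here because Lemma 3.2(a) bounds the dual variables in exactly the norm that the method needs.

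**Theorem 4.2.** *Let $f_j\in\mathcal E$ satisfy $\sup_j\int|f_j(\tau)h|\,d\mu<\infty$ for each $h\in S-S$. Then for every $R>0$ there is $C_R$ such that*

$$\log^+|f_j(\xi+i\eta)|\le C_R(1+\xi^2)\qquad(|\eta|\le R,\ j\ge1),\tag{4.2}$$

*and a subsequence converges locally uniformly on $\mathbb C$ to a member of $\mathcal E$.*

*Proof.* By (I), there is $h_0\in S-S$ with $\mathcal C[h_0]\not\equiv0$ in the upper half-plane. Write $\mathcal C[h_0]=G/G_1$ there, with $G,G_1$ holomorphic and of modulus at most $1$. Choose $M\ge1$ with $\int|f_j(\tau)h_0|\,d\mu\le M$ for all $j$. By (4.1), $|f_j(z)G(z)|\le M/\eta$ for $\eta>0$. Hence

$$\log^+|f_j(z)|\le L(z):=\log M+\log^+(1/\eta)-\log|G(z)|.\tag{4.3}$$

Choose $z_0$ with $\operatorname{Im}z_0>R+2$ and $G(z_0)\ne0$. For $0<\eta\le R+1$, the number $\log|G(z_0)|$ is at most the Poisson integral of $\log|G|$ over the line $\operatorname{Im}z=\eta$. The Poisson kernel at $z_0$ is at least $c/(1+\xi^2)$, with $c>0$ independent of $\eta$. Since $\log|G|\le0$,

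$$\sup_{0<\eta\le R+1}\int_{\mathbb R}\frac{-\log|G(\xi+i\eta)|}{1+\xi^2}\,d\xi<\infty.\tag{4.4}$$

So $L/(1+\xi^2)$ is integrable with respect to area on $0<\eta\le R+1$. The function $\log^+|f_j|$ is subharmonic and symmetric about $\mathbb R$. Averaging it over discs of radius $1$ gives (4.2). By Montel's theorem we may assume that $f_j\to f$ locally uniformly, with $f$ real and entire.

Let $h\in S-S$ and $M_h=\sup_j\int|f_j(\tau)h|\,d\mu$. Fatou's lemma gives $\int|f(\tau)h|\,d\mu\le M_h$. For nonreal $z$ and $r>|z|$,

$$\big|\mathcal C[(f_j-f)(\tau)h](z)\big|\le\frac{\|h\|_1}{|\eta|}\max_{[-r,r]}|f_j-f|+\frac{2M_h}{r-|z|}.$$

Letting $j\to\infty$ and then $r\to\infty$ shows that $f$ satisfies (4.1). In particular $f=\mathcal C[f(\tau)h_0]/\mathcal C[h_0]$ has bounded type.

By (4.3) and (4.4), we may apply (F2) to $f_j(\cdot+i)$. In the limit,

$$\log|f(i+i\eta)|\le a\eta+\frac1\pi\int_{\mathbb R}\frac{\eta\,L(s+i)}{s^2+\eta^2}\,ds .$$

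The last term is $o(\eta)$ as $\eta\to\infty$, by dominated convergence. By (F1), $f$ has type at most $a$. ∎

The integral $\int u(\tau)x\,d\mu$ is constant on $S$ when $u\in U$. For members of $\mathcal E$ this can fail, but only in one dimension. Compare the defect of at most one for the domain of multiplication by $z$ in a de Branges space [5, Theorem 29].

**Theorem 4.3.** *There are a linear functional $\sigma$ on $\mathcal E$ and an affine function $\rho:S\to\mathbb R$ such that*

$$\int f(\tau)(x-x')\,d\mu=\sigma(f)\big(\rho(x)-\rho(x')\big)\qquad(f\in\mathcal E,\ x,x'\in S).\tag{4.5}$$

*Proof.* Put $\langle f,h\rangle=\int f(\tau)h\,d\mu$ for $f\in\mathcal E$ and $h\in S-S$. If this is always zero, take $\sigma=0$ and $\rho=0$. Otherwise choose $f_1,h_1$ with $\langle f_1,h_1\rangle=1$. By (2.1) and (4.1),

$$\langle f,h\rangle=\lim_{\eta\to+\infty}-i\eta\,f(i\eta)\,\mathcal C[h](i\eta).$$

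Multiply this by the same formula for $(f_1,h_1)$ and regroup the factors. The result is $\langle f,h\rangle=\langle f,h_1\rangle\langle f_1,h\rangle$. Fix $x_0\in S$ and take $\sigma(f)=\langle f,h_1\rangle$ and $\rho(x)=\langle f_1,x-x_0\rangle$. ∎

We now derive the form of the solution. When $n\ge1$ we assume the constraint qualification of [4]:

$$\text{there is }\hat x\in S\text{ with }\alpha<\hat x<\beta\text{ and }\hat x\in\operatorname{int}\operatorname{dom}\phi\text{ a.e.}\tag{CQ}$$

It provides a strictly positive $\delta$ for Lemma 3.2(b). Indeed, fix an integrable function $\epsilon>0$. Let $\delta(t)$ be the largest number $2^{-m}$, $m\ge0$, for which both points $\hat x(t)\pm2^{-m}$ lie in $[\alpha(t),\beta(t)]$ and $|\phi(\hat x(t)\pm2^{-m})-\phi(\hat x(t))|\le\epsilon(t)$.

Let $(v_j)$ be maximizing, and consider the subspace

$$\Lambda=\{\lambda\in\mathbb R^n:\ A^*\lambda=f(\tau)\text{ a.e. for some }f\in\mathcal E\}.$$

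By Lemma 4.1 we can write $v_j=f_j(\tau)+A^*\lambda^j$ a.e., with $f_j\in\mathcal E$ and $\lambda^j\in\Lambda^\perp$. If $n=0$ we take $f_j\in U$.

We claim that $(\lambda^j)$ is bounded. Otherwise $n\ge1$, and along a subsequence $r_j=|\lambda^j|\to\infty$ and $\lambda^j/r_j$ tends to a unit vector $\lambda^*\in\Lambda^\perp$. For $h\in S-S$ we have $\psi_ih\in L^1$, so Lemma 3.2(a) shows that $\int|f_j(\tau)h|\,d\mu/r_j$ is bounded. By Theorem 4.2 we may assume that $f_j/r_j\to f^*\in\mathcal E$. By Lemma 3.2(b), $v_j/r_j\to0$ in $L^1(\delta\mu)$, and hence a.e. along a further subsequence. Thus $A^*\lambda^*=-f^*(\tau)$, so $\lambda^*\in\Lambda$, a contradiction.

Lemma 3.2(a) now shows that Theorem 4.2 applies to $(f_j)$ itself. A subsequence of $(v_j)$ therefore converges a.e. to a member $\bar y$ of

$$\overline V=\{f(\tau)+A^*\lambda:\ f\in\mathcal E,\ \lambda\in\mathbb R^n\}.$$

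By Theorem 3.3, $\bar x=T(\bar y)$ is the solution.

Extend the dual functional to $\overline V$ by

$$\Psi(y)=\inf_{x\in S}\int(xy-g(y))\,d\mu=\inf_{x\in S}\Big\{F(x)-\int\Delta(x,y)\,d\mu\Big\}.$$

This agrees with the earlier definition on $V$. We always have $\Psi(y)\le F(\bar x)-\int\Delta(\bar x,y)\,d\mu$, while (3.1) and (3.3) give $\Psi(\bar y)\ge F(\bar x)$. So $\bar y$ maximizes $\Psi$, and every maximizer $y$ satisfies $\Delta(\bar x,y)=0$, that is, $\bar x=T(y)$.

Finally, for $y=f(\tau)+A^*\lambda\in\overline V$ and $x,x'\in S$, (4.5) gives

$$\int y(x'-x)\,d\mu=\sigma(f)\big(\rho(x')-\rho(x)\big).$$

By (3.3), this is nonnegative for all $x'$ when $(x,y)=(\bar x,\bar y)$. Conversely, if it is nonnegative for all $x'$ and $x=T(y)$, then (3.1) gives $F(x')\ge F(x)$. This establishes our main result.

**Theorem 4.4.** *Let $(K,\mu)$ be $\sigma$-finite, let $\alpha\le\beta$ be extended real valued and measurable, and let $\phi$ be proper, lower semicontinuous, and strictly convex on its domain. Let $V$ be as in Section 2 and suppose Assumption* A *holds. Assume* (I) *if $U\ne\{0\}$, and* (CQ) *if $n\ge1$.*

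(a) *Problem* (P) *has a unique solution $\bar x$, and $F(\bar x)=\sup_V\Psi=\max_{\overline V}\Psi$. For every maximizer $f(\tau)+A^*\lambda$ in $\overline V$,*

$$\bar x=\alpha\vee(\phi^*)'\big(f(\tau)+A^*\lambda\big)\wedge\beta.\tag{4.6}$$

*Here $f$ is real and entire. It has type zero for power moments, has type at most $a$ for trigonometric moments, and is zero if $U=\{0\}$.*

(b) *Every maximizing sequence in $V$ has a subsequence converging a.e. to such a maximizer. If $n=0$, the corresponding members of $U$ converge to $f$ locally uniformly on $\mathbb C$.*

(c) *A function $x\in S$ solves* (P) *if and only if it has the form* (4.6), *with $f\in\mathcal E$ and $\lambda\in\mathbb R^n$, and*

$$\sigma(f)\,\rho(x)=\min\{\sigma(f)\,r:\ r\in\rho(S)\}.\tag{4.7}$$

Condition (4.7) says that either $\sigma(f)=0$ or $\rho(x)$ is the appropriate endpoint of the interval $\rho(S)$.

To recover [4, Theorem 4.3], take $U=\{0\}$. Then $\overline V=V$ and (4.7) holds automatically. Under the hypotheses of that theorem, (4.6) lies in $L^1$ by [4, Lemma 3.4].

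## 5. EXAMPLES

Throughout this section $K\subset\mathbb R$, $\mu$ is a Borel measure, $\tau(t)=t$, and $n=0$.

**1. *Power Moments.*** Let $U$ be the polynomials, let $\phi^*$ be finite, and suppose $\alpha\ge0$. Given $v\in V$, take $w=-t^{2m}$ with $2m>\deg v$. Then $w+cv$ is bounded above and $g_t$ is nondecreasing, so (A2) holds for every finite $\mu$.

For Lebesgue measure, (A2) holds for the Boltzmann–Shannon and Fermi–Dirac entropies because $g_t(v)\le e^v$. It holds for $|u|^p/p$, $p>1$, and for $\cosh u-1$ because $g_t(v)\le0$ when $v\le0$. In all these cases the solution is given by (1.1) as soon as $S$ has two elements.

This proviso is needed. On $[0,1]$ with Lebesgue measure, an integrable function is determined by its moments. Take $\phi(u)=u^2/2$, the strip $[0,3]$, and the moments of a step function with values $1$ and $2$. Then (CQ) holds, but (1.1) fails.

**2. *Spectral Estimation from an Interval of Lags.*** Let $\mu$ be finite, and prescribe $\int e^{i\omega t}x\,d\mu$ for $|\omega|\le a$. If $S$ has two elements, Assumption A holds for every $\phi$ allowed in [4]. Therefore

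$$\bar x=\alpha\vee(\phi^*)'(f)\wedge\beta$$

with $f$ real, entire, and of type at most $a$.

The Burg entropy $\phi(u)=-\log u$ is also covered if $\beta\in L^1$, since $g_t(v)\le(|v|+1)\beta(t)$. Its solution is $\alpha\vee(-1/f)\wedge\beta$ where $f<0$, and $\beta$ elsewhere.

**3. *Boltzmann–Shannon Entropy with a Lower Bound.*** Let $\mu$ be Lebesgue measure on $\mathbb R$, $\phi(u)=u\log u$, $\alpha\ge0$, and $\beta=+\infty$. Prescribe all power moments $b_k$. In this case the characterization can be stated without $\mathcal E$ or (4.7).

We use two facts about an indeterminate Hamburger moment sequence $(s_k)$ [1, Chapters 2 and 3]. First, its orthonormal polynomials satisfy $\sum_kP_k(t)^2<\infty$ for every real $t$. Second, there are real entire functions $N_1,\dots,N_4$ of type zero, with $N_1N_4-N_2N_3=1$, such that

$$e_\gamma=\frac{s_0\gamma}{\pi(N_4^2+\gamma^2N_2^2)},\qquad\gamma>0,$$

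are distinct densities with moments $s_k$. They correspond to constant parameters in Nevanlinna's parametrization.

**Theorem 5.1.** *Suppose that $\alpha$ has moments of all orders, that $\alpha\log\alpha\in L^1$, and that $s_k=b_k-\int t^k\alpha\,dt$ is an indeterminate Hamburger moment sequence with orthonormal polynomials $P_k$. Then* (P) *has a unique solution. A function $x$ with moments $b_k$ is that solution if and only if*

$$x(t)=\alpha(t)\vee\exp\Big(c(1+t^2)-\Big|\sum_{k=0}^\infty c_kP_k(t)\Big|^2\Big)\quad\text{a.e.}\tag{5.1}$$

*for some real $c$ and complex $c_k$ with $\sum|c_k|^2<\infty$.*

*Proof.* The densities $e_\gamma$ have finite entropy, as observed by Berg [2]. Indeed, $1\le(N_1^2+N_3^2)(N_2^2+N_4^2)$, so $\log e_\gamma\le C_\gamma+|t|$. We also have

$$-t^2u-e^{-t^2-1}\le\phi(u),\qquad\phi(u+u')\le\phi(u)+\phi(u')+(u+u')\log2$$

for $u,u'\ge0$. Hence $\alpha+e_\gamma\in S$ for all $\gamma>0$, and Theorem 4.4 applies. Let $(p_j)$ be a maximizing sequence of polynomials converging locally uniformly to $f$, so that $\bar x=\alpha\vee e^{f-1}$.

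Fix $x_0\in S$. For any real function $p$ we claim that

$$e^{p-1}\le2\Delta(x_0,p)+e^2x_0 .$$

This is immediate unless $x_0>0$ and $r=e^{p-1}/x_0\ge e^2$. In that case

$$\Delta(x_0,p)=e^{p-1}\Big(1-\frac{1+\log r}{r}\Big)\ge\tfrac12e^{p-1}.$$

By (3.2), it follows that $\int e^{p_j}\,dt$ is bounded.

By (4.2) and Cauchy's estimate, there is $C>0$ such that $|p_j'|\le e^{C(1+t^2)}$ on $[t,t+1]$ for all $j$ and $t$. Thus $p_j\ge p_j(t)-1$ on an interval of length $e^{-C(1+t^2)}$. The bound on $\int e^{p_j}\,dt$ now gives a constant $c$ with

$$p_j(t)-1\le c(1+t^2)\qquad\text{for all }j\text{ and }t .$$

A polynomial that is nonnegative on $\mathbb R$ is the squared modulus there of a complex polynomial. So we can write

$$c(1+t^2)+1-p_j(t)=\Big|\sum_kc_{jk}P_k(t)\Big|^2,$$

with a finite sum. Let $s$ be the linear functional on polynomials with $s(t^k)=s_k$. Since $g(p_j)\ge p_j\alpha-\phi(\alpha)$, we have $s(p_j)\ge\Psi(p_j)-\int\phi(\alpha)\,dt$. Hence

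$$\sum_k|c_{jk}|^2=s\big(c(1+t^2)+1\big)-s(p_j)$$

is bounded. A subsequence of $(c_{jk})_k$ converges weakly in $\ell^2$ to some $(c_k)$. As $(P_k(t))_k\in\ell^2$, the sums converge for each $t$, and (5.1) follows for $\bar x$.

Conversely, let $x$ have moments $b_k$ and the form (5.1). Put $q=\sum c_kP_k$ and $y=1+c(1+t^2)-|q|^2$, so that $x=T(y)$. If $x'\ge\alpha$ has moments $b_k$, the $P_k$ are orthonormal for $(x'-\alpha)\,dt$. Therefore

$$\int|q|^2(x'-\alpha)\,dt=\sum|c_k|^2 .$$

This applies to $x$ as well, so $y(x'-x)$ is integrable with integral zero. By (3.1), $F(x)\le F(x')$ for every $x'\in S$. ∎

For $\alpha=0$ this characterizes the maximum entropy solution of any indeterminate Hamburger problem. In that case $f=1+\log\bar x$ is unique, so every maximizing sequence converges to $f$ locally uniformly.

In particular, suppose that for infinitely many $m$ there is a density $e^{p_m-1}$, with $\deg p_m\le m$, having the moments $b_0,\dots,b_m$. By (3.2) for the truncated problem, $p_m$ maximizes $\Psi$ among polynomials of degree at most $m$. So $(p_m)$ is maximizing, each of its coefficients converges, and the densities converge locally uniformly to $\bar x$.

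**4. *Two-Sided Bounds of Regular Width.*** Keep Lebesgue measure and power moments, and let $\phi$ be general. Let $W(t)=\sum_{k\ge0}w_kt^{2k}$ be entire, with all $w_k>0$ and a finite logarithmic integral. An example is $\sum t^{2k}/(4k)!$, which is comparable to $e^{\sqrt{|t|}}$.

The approximation argument in the next proof is an $L^1$ counterpart of theorems of Khachatryan and of Levinson and McKean for such weights; see [11, Chapter VI] and [14].

**Theorem 5.2.** *Suppose that $\alpha$ and $\beta$ have absolute moments of all orders, that $\sup_{\alpha(t)\le u\le\beta(t)}|\phi(u)|$ is integrable, and that $(\beta-\alpha)W$ is bounded. Suppose also that some $\hat x$ with moments $b_k$ satisfies $\alpha+1/W\le\hat x\le\beta-1/W$. Then* (P) *has a unique solution. A function $x$ with moments $b_k$ is that solution if and only if*

$$x=\alpha\vee(\phi^*)'(f)\wedge\beta$$

*for a real entire function $f$ of type zero with $f/W\in L^1(\mathbb R)$.*

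*Proof.* We use these standard facts about the upper half-plane [9, 17]. A function of the Smirnov class with integrable boundary values is in $H^1$. Every $H\in H^1$ satisfies $\int_{\mathbb R}H\,dt=0$ and $H(i\eta)=O(1/\eta)$. By the Fejér–Riesz inequality, it also satisfies $\int_0^\infty|H(i\eta)|\,d\eta<\infty$.

Let $Q$ be the outer function with $|Q|=W$ on $\mathbb R$. Each $z^k/Q$ is in $H^1$, so the real and imaginary parts of $1/Q$ have vanishing moments. Adding a nonzero one of them to $\hat x$ gives (I). Assumption A holds with $w=0$. Existence and necessity now follow from Theorem 4.4, Lemma 3.2(b) with $\delta=1/W$, and Fatou's lemma.

For sufficiency, by (3.1) it is enough to show that $\int fh\,dt=0$ for every $h\in S-S$. Note that $|h|\le C/W$. The $m$th partial sum of $W$ equals $|Q_m|$ on $\mathbb R$ for a polynomial $Q_m$ with all its zeros in the lower half-plane. By the Poisson formula, $|Q_m|\uparrow|Q|$ in the upper half-plane. Lemma 4.1 gives $Q_m\mathcal C[h]=\mathcal C[Q_mh]$. Subtract the values at $i\eta$ and $i$, and let $m\to\infty$. For $\eta\ge2$ we obtain

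$$|Q(i\eta)\,\mathcal C[h](i\eta)|\le|Q(i)\,\mathcal C[h](i)|+C\int_{\mathbb R}\frac{(\eta-1)\,dt}{|t-i\eta|\,|t-i|}=O(\log\eta).$$

Since $\log^+|f|\le|f|/W+\log^+W$, (F2) puts $f$ in the Smirnov class. Hence $f/Q\in H^1$. It follows that $\Theta(\eta)=|f(i\eta)\,\mathcal C[h](i\eta)|$ tends to zero and that $\int_2^\infty\Theta(\eta)/\log\eta\,d\eta<\infty$. In particular,

$$\liminf_{\eta\to\infty}\eta\,\Theta(\eta)=0.\tag{5.2}$$

Consider the real entire function

$$D(z)=\int_{\mathbb R}\frac{f(t)-f(z)}{t-z}\,h(t)\,dt .$$

Off the real axis it equals $\mathcal C[fh]-f\,\mathcal C[h]$. So it has bounded type, and it tends to zero in both directions along the imaginary axis. By (F1) and (F3), $D=0$. Now (2.1) gives $|\int fh\,dt|=\lim\eta\,\Theta(\eta)$, which is zero by (5.2). ∎

**5. *The Scalar Condition Is Needed.*** Define $\mu_k>0$ by

$$\Pi(z)=\prod_{m\ge0}(1+2^{-m}z)=\sum_{k\ge0}\mu_kz^k,$$

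and let $\mu$ have mass $\mu_k$ at $2^k$. For bounded $x$, put $\Phi(z)=\sum x(2^k)\mu_kz^k$. The $m$th moment of $x\mu$ is $\Phi(2^m)$.

If all these moments vanish, then $\Phi(z)/\Pi(-z)$ is entire. On the circles $|z|=3\cdot2^l$ its modulus is at most

$$\|x\|_\infty\prod_{j\in\mathbb Z}\frac{1+3\cdot2^j}{|1-3\cdot2^j|}<\infty,$$

so it is constant. Thus the bounded functions with vanishing moments are exactly the multiples of $\bar x(2^k)=(-1)^k$.

Take $b=0$, $\phi(u)=u^2/2$, and the strip

$$\frac{k}{k+1}\le(-1)^kx(2^k)\le2 .$$

Then $S=\{r\bar x:1\le r\le2\}$, Assumption A and (I) hold, and $\bar x$ is the solution. It lies strictly inside the strip, so any $f$ in (4.6) equals $\bar x$ at the atoms. Hence

$$\int f\,(2\bar x-\bar x)\,d\mu=\mu(\mathbb R)>0,$$

and $\sigma(f)\ne0$, although (CQ) holds. Moreover, for $1<r\le2$ the function $T(rf)=r\bar x$ is feasible and has the form (4.6), but is not optimal. So (4.7) can be neither omitted nor replaced by $\sigma(f)=0$.

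## 6. CONCLUSIONS

Under Assumption A, the truncation formula of [4] extends to all power moments, or an interval of trigonometric moments, of one real variable whenever the problem is indeterminate. The difference of two feasible functions does the work of a constraint qualification, and it forces the multiplier to be an entire function. One scalar condition then completes the characterization of the solution. In the settings of Theorems 5.1 and 5.2 that condition is not needed.

The proof relies on division by $\tau-z$. It does not cover the full set of mixed moments in several variables.
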